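# HOW MANY RANDOM RIDGES DOES IT TAKE TO CROSS A BARRIER?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Laplacian Adjusted Wasserstein Gradient Descent (LAWGD) converges at a rate that ignores the barriers between modes. Random subspace descent replaces its potential by a projection onto sampled ridge functions. We determine how large the sample must be for the indifference to barriers to survive. For analytic multimodal targets $\pi\propto e^{-\beta V}$ on $\mathbb R^d$, there is a threshold at $m\asymp\beta^d$ random Fourier ridges. Above it, the population flow reaches time-averaged Wasserstein error $O(1/\beta)$ at a rate independent of $\beta$. Below it, correcting the mode weights can take time exponential in $\beta$, whatever the bandwidth and however often the ridges are redrawn. With arbitrary ridge profiles, the worst-case threshold is $\beta^{d-1}$ directions.

## 1 INTRODUCTION

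If two modes of $\pi\propto e^{-\beta V}$ are separated by a barrier of height $H$, Langevin dynamics needs time roughly $e^{\beta H}$ to balance them (Holley et al., 1989; McBride et al., 2026). LAWGD (Chewi et al., 2020) preconditions with the inverse Langevin generator, and its KL divergence decays like $e^{-t}$ for every $\beta$. Anonymous (2026) avoids the inversion by projecting the LAWGD potential onto a span of $m$ random ridge functions. The projected flow has the same objective and geometry. Does it also have the same indifference to barriers?

The Euclidean theory suggests that it does. A subspace of dimension $m$ in $\mathbb R^d$ slows descent by the factor $m/d$, so small subspaces can be compensated for by redrawing them and running longer. We show that this exchange breaks down at a barrier. Moving mass across requires a velocity that is exponentially larger on the barrier than in the wells. A small random span contains no such velocity. A span of polynomial size contains all the velocities that are needed.

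**Contributions.** We locate the transition up to a constant factor. For random Fourier ridges it occurs at $m\asymp\beta^d$ for every multimodal target in our class (Theorem 4.1). The captured fraction of the dissipation rises there from exponentially small to $1-O(1/\beta)$ (Corollary 4.2). With several profiles per direction, $C\beta^{d-1}$ random directions suffice, and no adaptive choice of directions and profiles improves this order (Theorem 4.3). All results concern the nonlinear flow and assume nothing about its trajectory. The Fourier lower bound rests on a Turán inequality for random frequencies with the optimal exponent $m^{1/d}$ (Proposition 4.4).

**Related work.** Anonymous (2026) bounds the captured dissipation through a random-feature norm. At a barrier, that bound needs exponentially many Fourier ridges to certify a constant fraction (Section 4.1). Li & Marzouk (2025) and Xu et al. (2025) approximate LAWGD by estimating the generator spectrally. The latter obtain a rate independent of the Poincaré constant, assuming bounds on the spectral tail and the operator error along the trajectory. Rates for Stein variational flows (Carrillo et al., 2024; Chizat et al., 2026) concern kernels of infinite rank. We know of no earlier matching bounds on the size of a trial space that removes a barrier.

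The Turán–Nazarov inequality has exponent linear in the number of frequencies (Nazarov, 1994), as do its multivariate forms for unstructured frequencies (see Brudnyi & Yomdin, 2013). Fontes-Merz (2006) obtains an exponent of order $m^{1/d}$ for product grids. The correspondence between $m$ ridge directions and polynomial degree $m^{1/(d-1)}$ is known in approximation theory (Konovalov et al., 2008). Our upper bound uses one-sided solutions of the Poisson equation, as in the auxiliary function method (Fantuzzi et al., 2016), together with norming sets (Jetter et al., 1999).

## 2 BACKGROUND

Write $\mu(f)=\int f\,d\mu$, $\|f\|_\pi^2=\pi(|f|^2)$, and $B_R$ for the ball of radius $R$ about the origin. The dimension and the potential are fixed, and $\beta$ is sufficiently large. Constants $c,C>0$ never depend on $\beta$, $m$, the time horizon, or the refresh schedule.

### 2.1 TARGETS WITH A BARRIER

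**Assumption 2.1.** *The potential $V$ is real analytic on $\mathbb R^d$, $\min V=0$, $\nabla^2V$ is bounded, and $|\nabla V(x)-x|\le M$ for all $x$, where $M\geq1$.*

This assumption is in force throughout. It gives $x\cdot\nabla V\ge|x|^2/2$ for $|x|\ge2M$ and $V\ge|x|^2/4$ for $|x|\ge4M$. The density $\pi\propto e^{-\beta V}$ satisfies

$$ce^{-\beta V}\le\pi\le C\beta^{d/2}e^{-\beta V},\qquad \pi(e^{|x|^2})\le C.\tag{1}$$

**Definition 2.2 (Barrier).** *A barrier of height $H>0$ is a function $\zeta\in C_c^\infty(\mathbb R^d;[0,1])$ such that $V\ge H$ on $S=\overline{\{0<\zeta<1\}}$ and $\pi(\zeta)\to p\in(0,1)$ as $\beta\to\infty$. Its reweighted law is $\bar\mu=e^\zeta\pi/\pi(e^\zeta)$.*

If $V$ has at least two global minimizers, all nondegenerate, then every $H$ below the mountain-pass level between two of them is the height of a barrier. An example is $V=|x|^2/2-2\log\cosh x_1+\text{const}$, with any $H<V(0)$. The law $\bar\mu$ has the right shape in each well but the wrong weights. It is a warm start, since $\mathsf{KL}(\bar\mu\|\pi)\le1$.

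### 2.2 THE PROJECTED FLOW

Let $\mathcal L=-\Delta+\beta\nabla V\cdot\nabla$ and $F(\mu)=\mathsf{KL}(\mu\|\pi)$. A *trial space* $\mathcal U$ is a finite-dimensional space of smooth functions with bounded derivatives of orders one to three. Following Anonymous (2026), the projected potential and its dissipation are

$$u_{\mathcal U}=\operatorname*{argmin}_{u\in\mathcal U}\Big\{\tfrac12\|\mathcal Lu\|_\pi^2-\mu(\mathcal Lu)\Big\},\qquad
\mathcal D_{\mathcal U}(\mu)=\|\mathcal Lu_{\mathcal U}\|_\pi^2=\sup_{u\in\mathcal U}\frac{\mu(\mathcal Lu)^2}{\|\mathcal Lu\|_\pi^2},\tag{2}$$

with potentials taken modulo constants. The unrestricted dissipation is $\mathcal D_\star(\mu)=\chi^2(\mu\|\pi)$.

Let $\mathcal U_t$ change at finitely many refresh times in each bounded interval, and let $F(\mu_0)<\infty$. The flow is $\dot X_t=-\nabla u_t(X_t)$, where $\mu_t$ is the law of $X_t$ and $u_t$ solves (2) for $(\mathcal U_t,\mu_t)$. The right side is locally Lipschitz with linear growth as a function of $X_t\in L^2$, so there is a unique global solution. Along trajectories, $\log(d\mu_t/d\pi)$ has derivative $-\mathcal Lu_t$. With $\mathcal D_t=\mathcal D_{\mathcal U_t}(\mu_t)$, this gives

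$$F(\mu_T)+\int_0^T\mathcal D_t\,dt=F(\mu_0).\tag{3}$$

## 3 SAMPLED TRIAL SPACES

To control mass far from the wells, we include $d$ fixed *confining ridges*

$$w_i(x)=h(x_i)+h(-x_i),\qquad h'(s)=\frac{\vartheta(s-L)}{1+e^{\beta(2L-s)}},\qquad h(0)=0.\tag{4}$$

Here $\vartheta$ is smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The constant $L$ is sufficiently large in terms of $V$ and the barrier. The $w_i$ vanish on $B_L$, which contains the wells and the barrier. We use two sampling laws.

1. **Random frequencies.** Draw $\xi_1,\dots,\xi_m$ independently and uniformly from $B_\Lambda$. The space $\mathcal U^{\rm F}$ is spanned by the $w_i$ and the functions $\cos(\xi_j\cdot x)$ and $\sin(\xi_j\cdot x)$.
2. **Random directions.** For $d\ge2$, draw $\theta_1,\dots,\theta_m$ independently and uniformly from $\mathbb S^{d-1}$. The space $\mathcal U^{\rm R}$ is spanned by the $w_i$ and the functions $\cos(\omega\theta_j\cdot x)$ and $\sin(\omega\theta_j\cdot x)$, for $\omega\in\omega_0\mathbb N\cap[0,\Lambda]$.

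The space is redrawn at arbitrary deterministic times, or never.

## 4 THEORY

Section 4.1 gives the threshold for Fourier ridges, Section 4.2 allows arbitrary profiles, and Section 4.3 explains why small spaces fail. The proofs are in Appendices A–C.

### 4.1 RANDOM FOURIER RIDGES

**Theorem 4.1 (Threshold in the number of ridges).** *Consider the flow with trial spaces $\mathcal U^{\rm F}$.*

*(a) There are $C_1,C_2$ such that the following holds for $\Lambda=C_1\beta$ and $m\ge C_2\beta^d$. With probability at least $1-e^{-cm}$, a sampled space $\mathcal U$ satisfies*

$$\mu(\phi)-\pi(\phi)\le\frac C\beta+\sqrt{\mathcal D_{\mathcal U}(\mu)}\Big(\sqrt{\operatorname{Var}_\pi\phi}+\frac C\beta\Big)\tag{5}$$

*for all laws $\mu$ with finite second moment and all $1$-Lipschitz $\phi$. For every $\mu_0$ and $T>0$,*

$$\frac1T\int_0^T\mathbb E\,W_1(\mu_t,\pi)^2\,dt\le CF(\mu_0)\Big(\frac1T+e^{-cm}\Big)+\frac C{\beta^2}.\tag{6}$$

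*(b) Suppose there is a barrier of height $H$, and let $\mu_0=\bar\mu$. There is $\varepsilon_0>0$ such that for each $\varepsilon>0$ and all large $\beta$, uniformly in $\Lambda>0$, $m\ge1$, $T>0$ and the refresh schedule,*

$$\mathbb P\Big(\inf_{t\le T}W_1(\mu_t,\pi)<\varepsilon_0\Big)\le T\exp\big(-\beta(H-\varepsilon)+C_\varepsilon m^{1/d}\big).\tag{7}$$

*This remains true if each sampled space is replaced by a subspace of itself.*

Above the threshold, a warm start reaches any fixed accuracy in a time independent of $\beta$. The residual error $1/\beta$ is smaller than the width $\beta^{-1/2}$ of a well. For $m\le c\beta^d$ the time is exponential. For $m=o(\beta^d)$ it is at least $e^{\beta(H-o(1))}$, so the preconditioning gains nothing in the exponent over Langevin dynamics. The last sentence of (b) covers random phases and the omission of the confining ridges.

**Corollary 4.2 (Captured dissipation).** *Given a barrier of height $H$, the full dissipation $\mathcal D_\star(\bar\mu)$ has a positive limit. Whenever (5) holds, $\mathcal D_{\mathcal U}(\bar\mu)\ge(1-C/\beta)\mathcal D_\star(\bar\mu)$. For every $\Lambda$ and $m$,*

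$$\mathbb E\,\mathcal D_{\mathcal U^{\rm F}}(\bar\mu)\le\exp\big(-2\beta(H-\varepsilon)+C_\varepsilon m^{1/d}\big).$$

For comparison, Anonymous (2026, Theorem E.3) proves $\mathbb E\mathcal D_{\mathcal U}\ge m\mathcal D_\star^2/((m-1)\mathcal D_\star+R^2)$, where $R$ is the random-feature norm of the full potential. Taking $m=1$ and applying the corollary shows that $R^2\ge e^{2\beta(H-o(1))}$ at $\bar\mu$. That bound therefore certifies a constant fraction only when $m\ge e^{2\beta(H-o(1))}$, whereas $C\beta^d$ ridges suffice.

### 4.2 ARBITRARY PROFILES

Profiles can also be adapted to the current law, for instance by solving marginal Poisson equations. The natural resource is then the number of directions. Our hard example is

$$V_\circ(x)=\frac{(|x|^2-1)^2(|x|^2-9)^2}{2(1+|x|^2)^3}.$$

It satisfies Assumption 2.1, and each of its two minimizing spheres carries positive limiting mass. Every $0<H<\max_{1\le|x|\le3}V_\circ$ is the height of a radial barrier between them.

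**Theorem 4.3 (Threshold in the number of directions).** *Let $d\ge2$.*

*(a) For every $V$, there are $\omega_0,C_1,C_2$ such that the conclusions of Theorem 4.1(a) hold for $\mathcal U^{\rm R}$ with $\Lambda=C_1\beta$ and $m\ge C_2\beta^{d-1}$.*

*(b) Let $V=V_\circ$, take a radial barrier of height $H$ as above, and let $\mu_0=\bar\mu$. Suppose each $\mathcal U_t$ is spanned by smooth ridge functions along at most $m$ directions. The directions and profiles may be chosen in any way. Then, for each $\varepsilon>0$ and all large $\beta$,*

$$W_1(\mu_t,\pi)\ge\varepsilon_0\quad\text{for all }t\le\exp\big(\beta(H-\varepsilon)-C_\varepsilon m^{1/(d-1)}\big).$$

Part (b) is a worst-case statement. For a product target, one well-chosen ridge can solve the relevant Poisson equation exactly.

### 4.3 WHY SMALL SPACES FAIL

An entropy argument shows that the mode weights cannot change quickly unless some trial velocity is exponentially larger on the barrier than in the wells. The next result limits that ratio. Call $K$ a *doubling constant* for a finite set $Y\subset\mathbb R^d$ if

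$$\sup_{B(x,2\varrho)}|U|\le K\sup_{B(x,\varrho)}|U|$$

for every $x$, every $\varrho>0$, and every exponential sum $U(x)=\sum_{y\in Y}c_ye^{iy\cdot x}$.

**Proposition 4.4 (Turán inequality for random frequencies).** *The least doubling constant $K$ of $\{\pm\xi_1,\dots,\pm\xi_m\}$ satisfies $\mathbb EK^q\le\exp(C_{d,q}m^{1/d})$ for every $q>0$ and $\Lambda>0$.*

The exponent is optimal, because some nonzero combination of $m$ exponentials vanishes to order $cm^{1/d}$ at a point when $m$ is large.

## 5 CONCLUSION

Projection preserves LAWGD's indifference to barriers once the trial space passes a polynomial threshold, and redrawing smaller spaces is no substitute. The threshold is $\beta^d$ random Fourier ridges, or $\beta^{d-1}$ directions in the worst case.

These results concern continuous time and exact moments in fixed dimension. They do not give a polynomial-time sampler, since fast crossing uses exponentially large velocities. We have not determined the constant in the threshold, and the upper bound controls time-averaged $W_1$ rather than final KL. The threshold for potentials of finite smoothness also remains open.

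## A PROOFS ABOVE THE THRESHOLD

We construct $u\in\mathcal U$ such that $\mathcal Lu$ approximates $\phi-\pi(\phi)$ in $L^2(\pi)$ and nearly dominates it everywhere. Let $Q=[-2L,2L]^d$. The exponents $a_0,a_1,a_2$ below **do not depend on $L$**. Other constants, and the lower bound on $\beta$, may.

Here and in Appendix C we use Ehrenpreis cutoffs (Hörmander, 1983, Theorem 1.4.2). Given a compact set inside an open set, there is $C$ such that for every $k$ some smooth $\chi$ equals $1$ near the first, is supported in the second, and satisfies $|\partial^\alpha\chi|\le(Ck)^{|\alpha|}$ for $|\alpha|\le k$.

### A.1 A BAND-LIMITED POISSON SOLUTION

**Lemma A.1.** *There are $a_1$ and $b=b(L)$ with the following property. For every $1$-Lipschitz $\phi$ with $\pi(\phi)=0$, there is a finite sum $v=\sum_l\gamma_le^{i\omega_l\cdot x}$ such that $|\omega_l|\le b\beta$, $\sum_l|\gamma_l|\le e^{a_1\beta}$, and $|\mathcal Lv-\phi|\le C/\beta$ on $Q$.*

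*Proof. Step 1: smoothing.* Fix a Schwartz probability density $\rho$ with Fourier transform supported in $B_1$. Let $\psi$ be $\phi*\beta^d\rho(\beta\,\cdot)$ minus its $\pi$-mean. Then $\psi$ is $1$-Lipschitz and $|\psi-\phi|\le C/\beta$. By the Paley–Wiener theorem, $\psi$ is entire and $|\psi(z)|\le C(1+|z|)e^{\beta|\operatorname{Im}z|}$.

*Step 2: size of the solution.* Couple two diffusions with generator $-\mathcal L$ by reflection (Eberle, 2016). Until they merge, their distance satisfies $dr_t\le-\beta(r_t-2M)\,dt+2\sqrt2\,dW_t$. Define $G(0)=0$ and

$$G'(r)=\tfrac14e^{\beta(r-2M)^2/8}\int_r^\infty s\,e^{-\beta(s-2M)^2/8}\,ds.$$

Then $4G''-\beta(r-2M)G'=-r$ and $0\le G'\le Ce^{\beta M^2/2}$. Itô's formula gives $\mathbb E\int_0^\infty r_t\,dt\le G(r_0)$. Starting one diffusion at $x$ and the other from $\pi$ shows that $u=\int_0^\infty e^{-t\mathcal L}\psi\,dt$ converges absolutely, with

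$$|u(x)|\le Ce^{\beta M^2/2}(1+|x|).$$

It solves $\mathcal Lu=\psi$ in distributions, and hence classically.

*Step 3: analyticity.* We remove $\beta$ from the operator by adding variables, a standard device for eigenfunctions. On $O=(-4L,4L)^d\times(-1,1)^2$, set

$$U(x,s,t)=u(x)e^{\beta(s+it)},\qquad\mathcal E=-\Delta_x+\nabla V\cdot\nabla_x\partial_s-C_0(\partial_s^2+\partial_t^2).$$

For large $C_0$, the operator $\mathcal E$ is elliptic, with analytic coefficients independent of $\beta$. Moreover, $\mathcal EU=\psi(x)e^{\beta(s+it)}$.

Interior analytic regularity (Morrey & Nirenberg, 1957) states that if $|U|\le N$ and $|\partial^\alpha\mathcal EU|\le N\alpha!$ on $O$ for all $\alpha$, then $|\partial^\alpha U|\le NC^{|\alpha|+1}\alpha!$ on each compact subset. Here $C$ depends only on $\mathcal E$ and the two sets. By Steps 1–2 and Cauchy's estimates on unit polydiscs, we may take $N=Ce^{a_0\beta}$ with $a_0=M^2/2+\sqrt d+3$. Thus

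$$|\partial^\alpha u|\le e^{a_0\beta}C^{|\alpha|+1}\alpha!\quad\text{on }[-3L,3L]^d.$$

*Step 4: truncation.* Let $n=\lceil(a_0+1)\beta\rceil$. Take an Ehrenpreis cutoff $\chi$ of order $n$ for $Q\subset(-3L,3L)^d$. Integrating by parts $n$ times gives

$$|\widehat{\chi u}(\omega)|\le Ce^{a_0\beta}\min\{1,(C'n/|\omega|)^n\}.$$

In the inversion integral, frequencies $|\omega|>eC'n$ contribute at most $C\beta^{d+2}e^{-\beta}$ to the $C^2$ norm. The rest has total variation at most $C\beta^de^{a_0\beta}$. A fine Riemann sum for it gives $v$, with $a_1=a_0+1$. □

### A.2 REPRODUCING FREQUENCIES

Let $k=\lceil(a_1+2)\beta\rceil$. Call $\xi$ *available* if the real and imaginary parts of $e^{i\xi\cdot x}$ lie in the trial space modulo constants.

**Lemma A.2.** *Fix $\eta\in(0,1]$. Let $\Lambda=\sqrt d\,(b+1)\beta$, and let $\omega_0>0$ be a constant with $k\omega_0\le\eta\beta/2$. Suppose $m\ge C\beta^d$ for $\mathcal U^{\rm F}$, or $m\ge C\beta^{d-1}$ for $\mathcal U^{\rm R}$. With probability at least $1-e^{-cm}$, every $|\omega|\le b\beta$ admits available frequencies $\xi'_j$ and real weights $c_j$ such that*

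$$|\xi'_j-\omega|\le\eta\beta,\qquad\sum_j|c_j|\le(16d)^k,\qquad\sum_jc_jq(\xi'_j)=q(\omega)$$

*for every polynomial $q$ of degree at most $k$.*

*Proof.* First let $Y_1,\dots,Y_m$ be i.i.d. in $\mathbb R^D$, with density bounded below on a fixed cube $I$. The Remez inequality of Brudnyi & Ganzburg (1973) states that

$$\sup_I|q|\le(4D|I|/|E|)^k\sup_E|q|$$

for measurable $E\subset I$ and $\deg q\le k$. If $\sup_I|q|=(8D)^k$, it follows that one of the sets $\{y\in I:\pm q(y)\ge1\}$ has volume at least $|I|/4$.

These sets form a class of VC dimension $O(k^D)$, and their probabilities are bounded below. By the $\varepsilon$-net theorem (Blumer et al., 1989), a sample of size $m\ge Ck^D$ meets all of them with probability at least $1-e^{-cm}$. On this event,

$$\sup_I|q|\le(8D)^k\max_{Y_j\in I}|q(Y_j)|\quad\text{whenever }\deg q\le k.$$

By Hahn–Banach, evaluation at any $y\in I$ is a combination of evaluations at the $Y_j\in I$, with weights of $\ell^1$ norm at most $(8D)^k$. A union bound makes this hold in every cube of a fixed fine partition of $[-1,1]^D$.

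For $\mathcal U^{\rm F}$, take $D=d$ and $Y_j=\xi_j/(b\beta)$.

For $\mathcal U^{\rm R}$, suppose the first coordinate of $\omega$ is largest in absolute value. The other coordinates are handled in the same way, with a union bound. Write $\omega=s(1,y)$ with $y\in[-1,1]^{d-1}$, and define $Y_j$ by $\theta_j\parallel(1,Y_j)$. The case $D=d-1$ reproduces $q(\omega)$ from points $s(1,Y_j)\in\mathbb R\theta_j$ within distance $\eta\beta/2$ of $\omega$. Reproduce each of these values by Lagrange interpolation at $k+1$ consecutive surrounding points of $\omega_0\mathbb Z\theta_j$. The Lebesgue constant is at most $\sum_l\binom kl=2^k$, which gives the claim. □

### A.3 PROOF OF THEOREMS 4.1(a) AND 4.3(a)

Choose $\eta$ so that $2e\sqrt d\,L\eta\le1/(16de)$, and work on the event of Lemma A.2. Let $R_k(z)=e^z-\sum_{l\le k}z^l/l!$. Polynomial reproduction gives

$$\sum_jc_je^{i\xi'_j\cdot x}-e^{i\omega\cdot x}=e^{i\omega\cdot x}\sum_jc_jR_k\big(i(\xi'_j-\omega)\cdot x\big).$$

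Since $R_l'=R_{l-1}$ and $|R_l(it)|\le|t|^{l+1}/(l+1)!$, the $C^2(Q)$ norm of this difference is at most $C\beta^2e^{-k}$.

Let $\phi$ be $1$-Lipschitz with $\pi(\phi)=0$. Make this replacement in each term of the sum from Lemma A.1, and take the real part. We obtain $\tilde v\in\mathcal U$ with frequencies $O(\beta)$ and coefficient sum at most $e^{a_1\beta}(16d)^k$. Consequently,

$$|\mathcal L\tilde v-\phi|\le C/\beta+e^{a_2\beta}|x|_\infty\mathbf 1_{Q^c},\qquad a_2=a_1+(a_1+2)\log(16d)+1.\tag{8}$$

Because $a_2$ is independent of $L$, we may require $L\ge\max\{a_2+2,4M+8\}$.

The confining ridges absorb the error outside $Q$. From (4), $h''\le\beta h'+Ce^{-\beta(L-1)}$. Where $h'(\pm x_i)\ne0$, we have $\pm\partial_iV-1\ge|x_i|/2$. Also $h'\ge1/2$ on $[2L,\infty)$. Hence $w=\sum_iw_i$ satisfies

$$\mathcal Lw\ge\tfrac\beta4|x|_\infty\mathbf 1_{Q^c}-Ce^{-\beta(L-1)},\qquad|\mathcal Lw|\le C\beta|x|\mathbf 1_{|x|\ge L}.$$

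By (1), $\||x|\mathbf 1_{|x|\ge L}\|_\pi\le C\beta^{d/4}e^{-\beta L^2/8}\le C\beta^{d/4}e^{-\beta L}$. Together with (8), these bounds show that $u=\tilde v+e^{a_2\beta}w\in\mathcal U$ satisfies

$$\mathcal Lu\ge\phi-C/\beta\ \text{ on }\mathbb R^d,\qquad\|\mathcal Lu-\phi\|_\pi\le C/\beta.$$

By (2), $\mu(\phi)-C/\beta\le\mu(\mathcal Lu)\le\sqrt{\mathcal D_{\mathcal U}(\mu)}\,\|\mathcal Lu\|_\pi$. This proves (5).

Since $\operatorname{Var}_\pi\phi\le C$, Kantorovich duality gives $W_1(\mu_t,\pi)^2\le C\mathcal D_t+C\beta^{-2}$ whenever $\mathcal U_t$ satisfies (5). At each time, this fails with probability at most $e^{-cm}$. On that event, use the entropy inequality

$$\mu(f)\le\mathsf{KL}(\mu\|\nu)+\log\nu(e^f)\tag{9}$$

with $f=|x|^2$ and $\nu=\pi$. By (1) and (3), it gives $W_1(\mu_t,\pi)^2\le C(1+F(\mu_0))$. Taking expectations, integrating in time, and using (3) proves (6). □

## B PROOF OF PROPOSITION 4.4

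Doubling constants are invariant under dilation, so take $\Lambda=1$. For finite $Y\subset B_1$, define $\kappa(Y)$ as the least value of $\sum_{j\le J}k_j$ over covers $Y=\bigcup_{j\le J}Y_j$ in which $k_j$ is a positive integer and $Y_j$ is $1/k_j$-separated. Since $\kappa(Y\cup-Y)\le2\kappa(Y)$, the proposition follows from two lemmas.

**Lemma B.1.** *The set $Y$ has doubling constant at most $C^{\kappa(Y)}$, where $C=C(d)$.*

*Proof.* Fix an optimal cover and write $\kappa=\kappa(Y)$, so that $J\le\kappa$. By translation invariance it suffices to compare the values $s(\varrho)=\sup_{B_\varrho}|U|$ for $U\neq0$.

We use the Ingham inequality (Kahane, 1962): for $1/k$-separated frequencies and any ball $B$ of radius at least $C_dk$,

$$\sum_y|c_y|^2\le C_d\sup_B\Big|\sum_yc_ye^{iy\cdot x}\Big|^2.$$

Set $\varrho_0=16C_d\kappa$.

*Step 1: radii $\varrho\ge\varrho_0$.* Fix $\varrho\le|x|\le2\varrho$, and put $\theta=x/|x|$ and $r_j=\varrho k_j/(4\kappa)$. Then $\sum_jr_j=\varrho/4$. Apply Ingham's inequality on $\overline B(r_j\theta,r_j/4)$, and use $|Y_j|\le(3k_j)^d$. Hahn–Banach gives a complex measure $\sigma_j$ on this ball such that

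$$\int e^{-iy\cdot z}\sigma_j(dz)=1\quad(y\in Y_j),\qquad\|\sigma_j\|\le Ck_j^{d/2}\le\tfrac12e^{C'k_j}.$$

Thus $(\delta_0-\sigma_1)*\dots*(\delta_0-\sigma_J)*U=0$. With $n$ ranging over $\mathbb N_0^J$, expand

$$\prod_j(1-z_j)\sum_{n\cdot r\le|x|}z^n=1-\sum_nb_nz^n.$$

Here $|b_n|\le2^J$, and $b_n=0$ unless $|x|<n\cdot r\le|x|+\varrho/4$. Substituting $\sigma_j$ for $z_j$ in the convolution algebra gives

$$U(x)=\sum_nb_n(\sigma^{*n}*U)(x).$$

The measure $\sigma^{*n}$ is supported within distance $n\cdot r/4$ of $(n\cdot r)\theta$. When $b_n\ne0$, it therefore samples $U$ only within distance $\varrho/4+9\varrho/16<\varrho$ of the origin. For such $n$ we also have $\sum_jn_jk_j\le9\kappa$, so $\|\sigma^{*n}\|\le2^{-\sum_jn_j}e^{9C'\kappa}$. Summing gives $s(2\varrho)\le4^Je^{9C'\kappa}s(\varrho)$.

*Step 2: radii $\varrho<\varrho_0$.* Define

$$\tilde s(\varrho)=\sup\{|U(z\theta)|:\theta\in\mathbb S^{d-1},\ z\in\mathbb C,\ |z|\le\varrho\}.$$

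Iterating Step 1 gives an integer $\ell\le C\kappa$ with $|U(t\theta)|\le(2|t/\varrho_0+i|)^\ell s(\varrho_0)$ for real $t$. Since $Y\subset B_1$, the function $e^{iz}U(z\theta)(z/\varrho_0+i)^{-\ell}$ is bounded and holomorphic in the upper half-plane. It is therefore bounded there by its supremum on $\mathbb R$. Using both $\theta$ and $-\theta$, we obtain

$$\tilde s(4\varrho_0)\le e^{4\varrho_0}10^\ell s(\varrho_0)\le C^\kappa\tilde s(\varrho_0).$$

By Hadamard's three-circles theorem, $\log\tilde s$ is convex in $\log\varrho$. Hence $\tilde s(4\varrho)\le C^\kappa\tilde s(\varrho)$ for all $\varrho\le\varrho_0$. Now apply the two-constants theorem in the disc $|z|<4\varrho$ slit along $[-\varrho,\varrho]$. For an absolute $\gamma\in(0,1)$,

$$\tilde s(2\varrho)\le s(\varrho)^\gamma\tilde s(4\varrho)^{1-\gamma}\le s(\varrho)^\gamma\big(C^\kappa\tilde s(2\varrho)\big)^{1-\gamma}.$$

Therefore $s(2\varrho)\le\tilde s(2\varrho)\le C^{\kappa/\gamma}s(\varrho)$. □

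**Lemma B.2.** *If $Y$ consists of $m$ independent uniform points of $B_1$, then $\mathbb Ee^{\lambda\kappa(Y)}\le\exp(C_{d,\lambda}m^{1/d})$ for all $\lambda>0$.*

*Proof.* The function $\kappa$ is monotone under inclusion, and a Poisson variable of mean $2m$ is at least $m$ with probability at least $1/2$. At the cost of a factor $2$, we may replace $Y$ by a uniform Poisson process with $2m$ expected points.

Subdivide $[-1,1)^d$ dyadically down to generation $j_0$, where $m^{1/d}\le2^{j_0}<2m^{1/d}$. We use a parking recursion on this tree (compare Goldschmidt & Przykucki, 2019). Each finest cube receives the points it contains. Every cube $I$ keeps up to $n$ of the points it receives and passes the remaining $X_I$ to its parent.

The finest cubes have independent Poisson counts of mean at most $C_d$, so $\mathbb Ee^{\lambda X_I}\le1+e^{-\lambda n}\exp(C_de^\lambda)$ for them. For other cubes,

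$$\mathbb Ee^{\lambda X_I}\le1+e^{-\lambda n}\prod_{I'\text{ child of }I}\mathbb Ee^{\lambda X_{I'}}.$$

For large $n=n(d,\lambda)$, induction gives $\mathbb Ee^{\lambda X_I}\le2$ for every $I$.

Sort the cubes of generation $j$ by the parities of their $d$ indices. The points they keep then split into $2^dn$ sets, each containing at most one point per cube and using one parity class. Each set is $2^{-j}$-separated. Treating the points left at the root as singletons gives $\kappa\le2^dn\,2^{j_0+1}+X_{\rm root}$. □

## C PROOFS BELOW THE THRESHOLD

### C.1 FROM VELOCITIES TO CROSSING TIMES

Let $\delta=2\bar\mu(S)$. By (1), $\delta\le C\beta^{d/2}e^{-\beta H}$.

**Lemma C.1.** *Let $\mu_0=\bar\mu$, and suppose $\|\nabla u\|_{L^\infty(S)}\le A_t\|\mathcal Lu\|_\pi$ for all $u\in\mathcal U_t$. There is $\varepsilon_0>0$, depending only on $V$ and $\zeta$, such that $W_1(\mu_t,\pi)\ge\varepsilon_0$ on $[0,T]$ whenever*

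$$4\delta\|\nabla\zeta\|_\infty^2\int_0^TA_t^2\,dt<1.$$

*Proof.* Let $g(t)=\bar\mu(\zeta)-\mu_t(\zeta)$. Since $F(\mu)=\mathsf{KL}(\mu\|\bar\mu)+\mu(\zeta)-\log\pi(e^\zeta)$, identity (3) becomes

$$g(t)=\mathsf{KL}(\mu_t\|\bar\mu)+\int_0^t\mathcal D_s\,ds.$$

By (9) with $f=\mathbf 1_S$ and $\nu=\bar\mu$, we have $\mu_t(S)\le g(t)+\delta$. Suppose $g$ first reaches $\delta$ at a time $\tau\le T$. Before then,

$$g'(t)=\mu_t(\nabla\zeta\cdot\nabla u_t)\le2\delta\|\nabla\zeta\|_\infty A_t\sqrt{\mathcal D_t}.$$

Since $\int_0^\tau\mathcal D_t\,dt\le\delta$, Cauchy–Schwarz gives $\delta\le2\delta\|\nabla\zeta\|_\infty(\delta\int_0^\tau A_t^2\,dt)^{1/2}$. This contradicts the hypothesis, so $g<\delta$ on $[0,T]$. Finally,

$$\|\nabla\zeta\|_\infty W_1(\mu_t,\pi)\ge\bar\mu(\zeta)-\pi(\zeta)-\delta\longrightarrow\frac{ep}{ep+1-p}-p>0.\qquad\square$$

The next lemma is the Lyapunov argument for Poincaré inequalities (Bakry et al., 2008), applied to a single function.

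**Lemma C.2.** *Suppose $x\cdot\nabla V\ge c|x|^2$ outside $B_R$. If a trial function satisfies $\|\nabla u\|_{L^2(B_R)}\le N\|\nabla u\|_\pi$ with $N\ge1$, then $\|\nabla u\|_\pi\le\beta^dN\|\mathcal Lu\|_\pi$.*

*Proof.* Subtract a constant so that $u$ has Lebesgue mean zero on $B_R$. Integration by parts gives

$$\pi\big(u^2(\beta x\cdot\nabla V-d)\big)=2\pi(u\,x\cdot\nabla u)\le\pi(u^2|x|^2)+\|\nabla u\|_\pi^2.$$

The function $\beta x\cdot\nabla V-d-|x|^2$ is at least $1$ outside $B_R$ and at least $-C\beta$ inside. By (1) and the Poincaré inequality on $B_R$,

$$\|u\|_\pi^2\le\|\nabla u\|_\pi^2+C\beta^{1+d/2}\|\nabla u\|_{L^2(B_R)}^2\le\beta^{2d}N^2\|\nabla u\|_\pi^2.$$

Now use $\|\nabla u\|_\pi^2=\pi(u\mathcal Lu)\le\|u\|_\pi\|\mathcal Lu\|_\pi$. □

### C.2 PROOF OF THEOREM 4.1(b) AND COROLLARY 4.2

Choose $R\ge2M$ with $S\subset B_R$, and require $L\ge R$. Fix a ball $B(x_0,3r)\subset B_R$ about a minimizer on which $V\le\varepsilon$. For $u\in\mathcal U^{\rm F}$, each component of $\nabla u$ agrees on $B_R$ with an exponential sum $U$ with frequencies $\pm\xi_j$.

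We first pass from $L^2$ to $L^\infty$ as in Borwein & Erdélyi (2006). Let $(f_l)$ be an orthonormal basis of these sums in $L^2(B_r)$. Since $\sum_l|f_l|^2$ integrates to at most $2m$, some $y\in B_r$ satisfies $|U(y)|^2\le2m|B_r|^{-1}\|U\|_{L^2(B_r)}^2$ for all such $U$. Translation invariance then gives

$$\sup_{B(x_0,r)}|U|\le C_\varepsilon\sqrt m\,\|U\|_{L^2(B(x_0,3r))}.$$

Let $K$ be the doubling constant, and choose $q=q(\varepsilon)$ with $B_R\subset B(x_0,2^qr)$. Since $\pi\ge ce^{-\varepsilon\beta}$ on $B(x_0,3r)$,

$$\|\nabla u\|_{L^\infty(B_R)}+\|\nabla u\|_{L^2(B_R)}\le N\|\nabla u\|_\pi,\qquad N=C_\varepsilon\sqrt m\,K^qe^{\varepsilon\beta/2}.$$

By Lemma C.2, the hypothesis of Lemma C.1 holds with $A=\beta^dN^2$, on the sampled space and on all its subspaces. Proposition 4.4 gives

$$\mathbb EA^2\le\exp(3\varepsilon\beta+C_\varepsilon m^{1/d}).$$

The refresh times are deterministic, so $\mathbb E\int_0^TA_t^2\,dt=T\,\mathbb EA^2$. By Lemma C.1 and Markov's inequality, the probability in (7) is at most $C\delta T\,\mathbb EA^2$. Renaming $\varepsilon$ proves (7).

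For the corollary, integration by parts gives

$$|\bar\mu(\mathcal Lu)|=|\bar\mu(\nabla\zeta\cdot\nabla u)|\le C\delta A\|\mathcal Lu\|_\pi.$$

Hence $\mathbb E\mathcal D_{\mathcal U^{\rm F}}(\bar\mu)\le C\delta^2\mathbb EA^2$, which is the stated upper bound. For the lower bound, the function $\phi=d\bar\mu/d\pi$ is $C$-Lipschitz and satisfies

$$\bar\mu(\phi)-\pi(\phi)=\operatorname{Var}_\pi\phi=\mathcal D_\star(\bar\mu)\longrightarrow\frac{(e-1)^2p(1-p)}{(ep+1-p)^2}>0.$$

Applying (5) to $\phi/C$ finishes the proof. □

### C.3 PROOF OF THEOREM 4.3(b)

Fix $R>3$ and let $\Sigma=B_R\setminus B_3$. Recall that $S$ is a compact subset of the open ball $B_3$. In the next two lemmas, $v=\sum_{j\le m}g_j(\theta_j\cdot x)$ has arbitrary smooth profiles. The constants do not depend on the profiles or directions.

**Lemma C.3 (Propagation from a shell).** $\|v\|_{L^2(B_R)}\le\exp(Cm^{1/(d-1)})\|v\|_{L^2(\Sigma)}$.

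*Proof.* Homogeneous polynomials of degree $k$ form a space of dimension $\binom{k+d-1}{d-1}$. For some $1\le k\le Cm^{1/(d-1)}$, a nonzero one, $P$, vanishes at every $\theta_j$. Then $P(D)v=0$, where $D=-i\partial$. We use a division argument in the manner of Malgrange (1956), tracking the degree.

Take an Ehrenpreis cutoff $\chi$ of order $k$ for $\overline B_3\subset B_R$. For $0<|\alpha|\le k$, the function $v_\alpha=k^{-|\alpha|}(D^\alpha\chi)v$ is supported in $\Sigma$ and satisfies $\|v_\alpha\|_2\le C^k\|v\|_{L^2(\Sigma)}$. The transposed Leibniz formula, applied to $\chi P(D)v=0$, gives an identity of entire functions,

$$P\,\widehat{\chi v}=-\sum_{0<|\alpha|\le k}\frac{(-k)^{|\alpha|}}{\alpha!}P^{(\alpha)}\,\widehat{v_\alpha}.$$

Fix $\xi\in\mathbb R^d$, and let $\Gamma$ be the sum of the absolute values of the coefficients of $z\mapsto P(\xi+kz)$. On the unit torus $\mathbb T^d\subset\mathbb C^d$,

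$$k^{|\alpha|}|P^{(\alpha)}(\xi+kz)|/\alpha!\le2^k\Gamma.$$

Mahler's inequality (Mahler, 1962) states that $\Gamma\le2^{dk}\exp\int_{\mathbb T^d}\log|P(\xi+kz)|\,dz$, with normalized Haar measure. Plurisubharmonicity of $\log|\widehat{\chi v}|$ and Jensen's inequality now give

$$|\widehat{\chi v}(\xi)|\le\frac{2^{dk}}\Gamma\int_{\mathbb T^d}|P\,\widehat{\chi v}|(\xi+kz)\,dz\le2^{(d+1)k}\sum_\alpha\int_{\mathbb T^d}|\widehat{v_\alpha}(\xi+kz)|\,dz.$$

Take $L^2$ norms in $\xi$. By Plancherel, each complex shift costs at most $e^{kR\sqrt d}$, and there are at most $2^{dk}$ terms. Thus $\|\chi v\|_2\le C^k\|v\|_{L^2(\Sigma)}$. □

**Lemma C.4 (Sobolev embedding for ridge sums).** $\|v\|_{L^\infty(S)}\le Cm^{d/2}\|v\|_{H^1(B_3)}$.

*Proof.* Fix $\chi\in C_c^\infty(B_3)$ equal to $1$ on $S$, and let $\Delta(\xi)=\min_j\operatorname{dist}(\xi,\mathbb R\theta_j)$. If $\Delta(\xi)>0$, choose $y_j\perp\theta_j$ with $e^{i\xi\cdot y_j}=-1$ and $|y_j|\le4/\Delta(\xi)$. Write $\tau_y$ for translation by $y$.

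Since $\prod_j(I-\tau_{y_j})v=0$, the operator $\mathcal M=\prod_j\frac12(I+\tau_{y_j})$ annihilates $ve^{-i\xi\cdot x}$. With $n=d(d+1)$, it follows that

$$\widehat{\chi v}(\xi)=\int ve^{-i\xi\cdot x}(I-\mathcal M^*)^n\chi\,dx.$$

The operator $\mathcal M^*$ averages translations of length at most $4m/\Delta(\xi)$. Let $E=\{\xi:\Delta(\xi)\le C_0m(1+|\xi|)^{1/d}\}$ with $C_0$ large. For $\xi\notin E$, the function $(I-\mathcal M^*)^n\chi$ is supported in $B_3$ and bounded by $C(m/\Delta(\xi))^n\le C(1+|\xi|)^{-d-1}$. Hence $\int_{E^c}|\widehat{\chi v}|\le C\|v\|_{L^2(B_3)}$.

For $\lambda\ge1$, the set $E\cap B_\lambda$ lies in $m$ tubes of total volume at most $Cm^d\lambda^{2-1/d}$. Summing over dyadic $\lambda$ gives $\int_E(1+|\xi|)^{-2}d\xi\le Cm^d$. By Cauchy–Schwarz, $\int_E|\widehat{\chi v}|\le Cm^{d/2}\|\chi v\|_{H^1}$. Fourier inversion completes the proof. □

*Proof of Theorem 4.3(b).* Choose $R>3$ so that $V_\circ\le\varepsilon$ on $\Sigma$. The radial derivative of $V_\circ$ is positive for $|x|>3$, so Lemma C.2 applies with this $R$. Every partial derivative of $u\in\mathcal U_t$ is a ridge sum along the same directions. Lemma C.3 and (1) give

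$$\|\nabla^lu\|_{L^2(B_R)}\le N\|\nabla^lu\|_\pi\quad(l=1,2),\qquad N=\exp\big(\varepsilon\beta/2+C_\varepsilon m^{1/(d-1)}\big).$$

Thus $\|\nabla u\|_\pi\le\beta^dN\|\mathcal Lu\|_\pi$. The integrated Bochner identity gives

$$\|\nabla^2u\|_\pi^2=\|\mathcal Lu\|_\pi^2-\beta\,\pi(\nabla u^\top\nabla^2V_\circ\nabla u)\le\|\mathcal Lu\|_\pi^2+C\beta\|\nabla u\|_\pi^2.$$

Applying Lemma C.4 to the components of $\nabla u$, we obtain

$$\|\nabla u\|_{L^\infty(S)}\le A\|\mathcal Lu\|_\pi,\qquad A=Cm^{d/2}\beta^{d+1}N^2.$$

This constant is the same for every choice of directions and profiles. By Lemma C.1, $W_1(\mu_t,\pi)\ge\varepsilon_0$ for $t\le c/(\delta A^2)$. Substituting the bounds on $\delta$ and $A$ and renaming $\varepsilon$ proves the theorem. □
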